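\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\RAM}{\mathcal{R}_{AM}}
\newcommand{\RQB}{\mathcal{R}_{QB}}
\newcommand{\mk}{\leftrightarrow}

\begin{document}

\title{Information Masking and Amplification:\\ Many Encoders and Hidden Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Courtade determined how much two separate encoders can reveal about the source of the first while masking the source of the second. We extend his theorem to any number of encoders whose observations are conditionally independent given a target, which none of them need observe. For finite alphabets, one single-letter formula gives the tradeoff in two settings. In the first, every group of observations may have its own leakage budget against every group of messages. In the second, all encoders but one observe functions of the target, and the sources masked from the decoder are nested but otherwise arbitrary. The latter solves the original two-encoder problem for an arbitrarily correlated hidden source. We show that the formula can fail for two unrestricted hidden sources, and for one such source with two noisy encoders.

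We also determine exactly how much the messages can reveal about two variables, provided that each makes the observations conditionally independent. Finally, we give the explicit tradeoff for masking the observations of a scalar Gaussian target in independent Gaussian noises.
\end{abstract}

\section{Introduction}

In the amplification-masking problem, memoryless sources $X^n$ and $Y^n$ are encoded separately at rates $R_x$ and $R_y$. The two messages must carry at least $n\Delta_A$ bits of information about $X^n$ and at most $n\Delta_M$ bits about $Y^n$. Courtade \cite{Courtade} proved that this is asymptotically possible if and only if
\begin{equation}\label{eq:old}
\begin{gathered}
R_x\ge \Delta_A-I(X;U),\qquad R_y\ge I(Y;U),\qquad \Delta_A\le H(X),\\
\Delta_M\ge\max\{I(Y;U,X)+\Delta_A-H(X),\ I(Y;U)\}
\end{gathered}
\end{equation}
for some $p(u|y)$. He deduced a two-source entropy characterization, and left open the extensions to more sources and to Gaussian sources.

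The motivating example in \cite{Courtade} is an advertiser who buys data from two companies. That example suggests a larger problem. There may be many companies, each holding only a noisy record of the attribute the advertiser wants, and each bound by its own disclosure limit. The limits interact, since one company's message reveals something about the records of all the others. The protected attribute may also be one that no company stores, such as a medical condition that can be inferred from purchases.

We study these problems when the observations are conditionally independent given the target. This assumption holds automatically in \cite{Courtade}. Without it, amplification alone contains the modulo-sum problem of K\"orner and Marton \cite{KM}. Theorem~\ref{thm:many} allows any number of encoders and simultaneous masking of all groups of observations. Theorem~\ref{thm:hidden} allows any nested family of hidden sources, provided that at most one observation is not a function of the target. Each contains \eqref{eq:old}. Theorem~\ref{thm:sharp} determines the numbers of noisy encoders and unrestricted hidden sources for which our formula always holds.

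Several earlier results are close to ours. Without masking, our model is the CEO problem under logarithmic loss. It was solved by Courtade and Weissman \cite{CW}; see \cite{UAZ} for decoder side information and \cite{GP} for lossless recovery. With one encoder and one masked source, it falls within the entropy characterization theory of Csisz\'ar and K\"orner \cite[Ch.~15]{CK}. Kittichokechai et al.\ \cite{Kitti} solved a one-helper problem under logarithmic loss in which the helper's message is overheard. Naghibi et al.\ \cite{NSS} studied the CEO problem with an eavesdropper, and Yachongka et al.\ \cite{YYO} found its exact log-loss region when the eavesdropper has no side information. These last three papers limit what a \emph{single message} reveals about the \emph{target}. Here, as in \cite{Courtade}, we also limit what \emph{all messages together} reveal about \emph{other sources}, and we measure amplification by block mutual information.

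Section~\ref{sec:results} states the problem and the results, and Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:conc} discusses what remains open. Two technical lemmas are proved in the Appendix.

\section{Problem Statement and Results}\label{sec:results}

Logarithms are to base $2$, and alphabets are finite except in the Gaussian results. Let $[m]=\{1,\dots,m\}$. For $T\subseteq[m]$ we write $T^c=[m]\setminus T$ and $Y_T=(Y_j)_{j\in T}$, and for a real vector $c$ we write $c(T)=\sum_{j\in T}c_j$. The index $i$ denotes time, and $X^{\setminus i}$ is $X^n$ with its $i$th entry removed.

The source emits i.i.d.\ copies of
\[
O=(X,Y_1,\dots,Y_m,Z_0,Z_1,\dots,Z_L).
\]
Here $X$ is the target, $Y_j$ is the observation of Encoder $j$, and $Z_1,\dots,Z_L$ are the masked sources. The variable $Z_0$ is side information at the decoder and may be constant. We regard it as appended to $X$ and to each $Z_\ell$, so that it is a function of each. Throughout, we assume
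\begin{equation}\label{eq:CI}
p(y_1,\dots,y_m|x)=\prod_{j=1}^m p(y_j|x).
\end{equation}
Encoder $j$ is called \emph{noisy} if $Y_j$ is not a function of $X$.

\subsection{The Amplification-Masking Tradeoff}

A code of length $n$ consists of messages $F_j=f_j(Y_j^n)$ taking values in finite sets $\mathcal F_j$. Put $F=F_{[m]}$. For each $\ell\in[L]$, fix a set $B_\ell\subseteq[m]$ of messages against which $Z_\ell$ is masked. The choice $B_\ell=[m]$ masks it from the decoder. The same source may be listed several times with different sets.

\begin{definition}
The region $\RAM$ consists of the nonnegative tuples $(R_1,\dots,R_m,\Delta_A,\Delta_1,\dots,\Delta_L)$ such that, for every $\epsilon>0$, some code satisfies
\begin{equation}\label{eq:op}
\tfrac1n\log|\mathcal F_j|\le R_j+\epsilon,\qquad
\tfrac1n I(X^n;F|Z_0^n)\ge\Delta_A-\epsilon,\qquad
\tfrac1n I(Z_\ell^n;F_{B_\ell}|Z_0^n)\le\Delta_\ell+\epsilon
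\end{equation}
for all $j\in[m]$ and $\ell\in[L]$.
\end{definition}

A \emph{test channel} is a joint distribution $p(o)p(q)\prod_jp(u_j|y_j,q)$ with finite auxiliary alphabets. For a function $V$ of $O$, let
\[
D(V,T)=I(X;U_T|Q)-I(V;U_T|Q).
\]

\begin{definition}
Set $\Delta_0=0$ and $B_0=[m]$. The quantize-and-bin region $\RQB$ consists of the nonnegative tuples for which some test channel and some $c\in\mathbb R_+^m$ satisfy
\begin{equation}\label{eq:region}
\begin{aligned}
\Delta_A&\le c([m]),\\
R_j&\ge c_j+I(Y_j;U_j|X,Q), &&j\in[m],\\
\Delta_\ell&\ge c(T)-D(Z_\ell,T), &&0\le \ell\le L,\quad T\subseteq B_\ell .
\end{aligned}
\end{equation}
\end{definition}

The number $c_j$ is Encoder $j$'s share of the amplification. By Lemma~\ref{lem:card} in the Appendix, $\RQB$ is closed, and it suffices to take $|\mathcal U_j|\le|\mathcal Y_j|$ and $|\mathcal Q|\le (L+3)2^m$.

Call $V$ \emph{aligned} if, for some $S\subseteq[m]$,
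\begin{equation}\label{eq:aligned}
Y_S\mk V\mk X\mk Y_{S^c}
\end{equation}
is a Markov chain. By \eqref{eq:CI}, every group of observations $Y_S$ is aligned, with or without $Z_0$ appended. So is every $V$ with $V\mk X\mk Y_{[m]}$, and every $V$ of which $X$ is a function.

\begin{theorem}\label{thm:many}
Assume \eqref{eq:CI}. If each of $Z_1,\dots,Z_L$ is aligned, then $\RAM=\RQB$ for every choice of $B_1,\dots,B_L$.
\end{theorem}

The set $S$ in \eqref{eq:aligned} may depend on $\ell$. In particular, the theorem handles separate budgets on all the quantities $I(Y_S^n;F_B)$, $S,B\subseteq[m]$, at once. The problem of \cite{Courtade} is the case $m=2$, $L=1$, $Y_1=X$, $Z_1=Y_2$, $B_1=[2]$, with $Z_0$ constant.

If the target must be recovered, alignment is not needed.

\begin{corollary}\label{cor:lossless}
Assume \eqref{eq:CI}, let $Z_0$ be constant and $B_\ell=[m]$, and let $Z_1,\dots,Z_L$ be arbitrary. Replace the amplification criterion in \eqref{eq:op} by recovery of $X^n$ from $F$ with error probability at most $\epsilon$. A tuple is then achievable if and only if some test channel with $H(X|U_{[m]},Q)=0$ satisfies
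\[
R(T)\ge I(Y_T;U_T|U_{T^c},Q)\quad(T\subseteq[m]),\qquad
\Delta_\ell\ge I(Z_\ell;U_{[m]}|Q)\quad(\ell\in[L]).
\]
\end{corollary}

The next theorem places no Markov condition on the masked sources.

\begin{theorem}\label{thm:hidden}
Let $Y_1,\dots,Y_{m-1}$ be functions of $X$. Suppose that $B_\ell=[m]$ and that $Z_{\ell-1}$ is a function of $Z_\ell$ for each $\ell\in[L]$. Then $\RAM=\RQB$. One may take $U_j=Y_j$ for $j<m$ and absorb $Q$ into $U_m$.
\end{theorem}

\begin{corollary}\label{cor:two}
Let $p(x,y,z)$ be arbitrary. Two encoders observe $X^n$ and $Y^n$, and $Z^n$ is masked from a decoder without side information. A nonnegative tuple $(R_x,R_y,\Delta_A,\Delta_M)$ is achievable if and only if
\begin{gather*}
R_x\ge\Delta_A-t,\qquad R_y\ge t+I(Y;U|X),\qquad \Delta_A\le H(X),\\
\Delta_M\ge\max\{I(Z;U,X)+\Delta_A-H(X),\ t+I(Z;U)-I(X;U)\}
\end{gather*}
for some $p(u|y)$ and some $0\le t\le I(X;U)$.
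\end{corollary}

When $Z=Y$, we can erase $U$ at random until $I(X;U)=t$. This does not increase $I(Y;U|X)$, so it recovers \eqref{eq:old}. For other $Z$, the choice $t<I(X;U)$ can be essential. For example, let $Y=X$ be a fair bit, let $Z$ be its output through a binary symmetric channel with crossover probability in $(0,\frac12)$, and let $R_x=\Delta_M=0$. The corollary gives amplification $\min\{R_y,H(X|Z)\}$, whereas $t=I(X;U)$ would force zero amplification.

For unrestricted masked sources, the formula extends no further.

\begin{theorem}\label{thm:sharp}
Let $Z_0$ be constant and $B_\ell=[m]$, and fix integers $k,L\ge0$. The equality $\RAM=\RQB$ holds for every source satisfying \eqref{eq:CI} with at most $k$ noisy encoders and $L$ masked sources if and only if $kL\le1$.
\end{theorem}

\subsection{An Entropy Characterization Result}

We next ask for the exact amounts of information revealed about $X$ and a second variable $Z$, without side information. Let $\mathcal R^\star(R_1,\dots,R_m)$ be the set of limits of $\frac1n\big(I(X^n;F),I(Z^n;F)\big)$ along sequences of codes with $\limsup\frac1n\log|\mathcal F_j|\le R_j$ for all $j$.

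\begin{theorem}\label{thm:entropy}
Suppose $Y_1,\dots,Y_m$ are conditionally independent given $X$, and also given $Z$. For a test channel put $r_j=I(Y_j;U_j|X,Q)$ and $r_j'=I(Y_j;U_j|Z,Q)$. Then $\mathcal R^\star(R_1,\dots,R_m)$ consists of the pairs
\[
\big(b([m])-r([m]),\ b([m])-r'([m])\big)
\]
obtained from a test channel and a vector $b$ with
\[
\max\{r_j,r_j'\}\le b_j\le R_j\quad(j\in[m]),\qquad b(T)\le I(Y_T;U_T|Q)\quad(T\subseteq[m]).
\]
If, moreover, each $Y_j$ is a function of $X$ or a function of $Z$, the same description holds with a third coordinate $\frac1nI(X^n,Z^n;F)$, whose value is $b([m])$.
\end{theorem}

All these hypotheses hold for arbitrarily correlated $Y_1,\dots,Y_m$ if $X=Y_{[m]\setminus\{2\}}$ and $Z=Y_{[m]\setminus\{1\}}$. For $m=2$, the first two coordinates give the region of \cite[Theorem~2]{Courtade}, and the third adds the information revealed about the pair.

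\subsection{Gaussian Sources}

Let $X\sim\mathcal N(0,1)$ and $Y_j=X+N_j$, where $N_j\sim\mathcal N(0,1/s_j)$, $0<s_j<\infty$, and $X,N_1,\dots,N_m$ are independent. Add an Encoder $0$ that observes $X$ itself and has rate $R_0\ge0$. There is no side information. Let $Z_\ell=Y_{S_\ell}$ with $S_\ell\subseteq[m]$ and $S_0=\emptyset$. The sets $B_\ell$ may now contain $0$.

\begin{theorem}\label{thm:gauss}
For this source, a nonnegative tuple is achievable if and only if there are $c,r\in\mathbb R_+^m$ such that $\Delta_A\le R_0+c([m])$, $R_j\ge c_j+r_j$ for $j\in[m]$, and
\[
\Delta_\ell\ge c(T)+r(T\cap S_\ell)-\frac12\log\left(1+\frac{\sum_{j\in T\setminus S_\ell}s_j(1-2^{-2r_j})}{1+s(S_\ell)}\right)
\]
for all $0\le\ell\le L$ and $T\subseteq B_\ell\cap[m]$.
\end{theorem}

The Gaussian question raised in \cite{Courtade} is the case $m=L=1$, $S_1=\{1\}$, $B_1=\{0,1\}$. Write $\rho^2=s_1/(1+s_1)$ for the squared correlation. Eliminating $c_1$ and $r_1$ gives, in the notation of \eqref{eq:old},
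\[
\Delta_A\le R_x-\tfrac12\log\left(1-\rho^2+\rho^2\,2^{-2\min\{R_y,\Delta_M\}}\right).
\]

\section{Proofs of Main Results}\label{sec:proofs}

The claimed regions are closed. In proving converses we may therefore absorb $\epsilon$ into the tuple and assume that a code satisfies \eqref{eq:op} with $\epsilon=0$. The variable $J$ is always uniform on $[n]$ and independent of the source.

For a code, define the block analogue of $D$ by
\[
nD_n(V,T)=I(X^n;F_T)-I(V^n;F_T)=H(F_T|V^n)-H(F_T|X^n).
\]
Since $I(Y_j;U_j|X,Q)=-D(Y_j,\{j\})$, every information term in \eqref{eq:region} is a value of $D$. Our first lemma shows that the block version of \eqref{eq:region} always holds.

\begin{lemma}\label{lem:block}
The numbers $c_j=\frac1nI(X^n;F_j|F_{[j-1]},Z_0^n)$ satisfy \eqref{eq:region} with $D_n$ in place of $D$.
\end{lemma}

\begin{proof}
The chain rule gives $c([m])\ge\Delta_A$. The messages are independent given $X^n$, so
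\begin{equation}\label{eq:cj}
nc_j=H(F_j|F_{[j-1]},Z_0^n)-H(F_j|X^n).
\end{equation}
The right side is at most $nR_j+nD_n(Y_j,\{j\})$. Now sum \eqref{eq:cj} over $j\in T$ and drop the conditioning on messages outside $T$. This gives
\[
nc(T)\le H(F_T|Z_0^n)-H(F_T|X^n)=I(Z_\ell^n;F_T|Z_0^n)+nD_n(Z_\ell,T).
\]
For $T\subseteq B_\ell$, the mutual information on the right is at most $n\Delta_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
\emph{Converse Part:} As in the CEO converse of \cite{CW}, we condition on the target at all other times. Take the source letter $O_J$, and set $Q=(J,X^{\setminus J})$ and $U_j=F_j$. Then $Q$ is independent of $O_J$. Given $(Q,O_J)$, the sequences $Y_1^{\setminus J},\dots,Y_m^{\setminus J}$ are independent, with laws that depend only on $Q$. Hence this is a test channel.

The variables $Z_0,\dots,Z_L$ and $Y_1,\dots,Y_m$ are all aligned. By Lemma~\ref{lem:block}, it suffices to show that $D_n(V,T)\le D(V,T)$ for every aligned $V$ and every $T$. Write
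\begin{equation}\label{eq:split}
nD_n(V,T)=I(X^n;F_T|V^n)-I(V^n;F_T|X^n).
\end{equation}
For the second term, memorylessness gives
\[
I(V^n;F_T|X^n)\ge\sum_{i=1}^n\big[H(V_i|X_i)-H(V_i|X^n,F_T)\big]=nI(V;U_T|X,Q).
\]

For the first term, let $S$ be as in \eqref{eq:aligned} and condition on $(V_i,X^{\setminus i})$. At time $i$, the variable $V$ separates $Y_S$ from $(X,Y_{S^c})$. At every other time, $X$ separates $(Y_S,V)$ from $Y_{S^c}$. Thus
\[
(V^{\setminus i},F_{T\cap S})\mk (V_i,X^{\setminus i})\mk (X_i,F_{T\setminus S}).
\]
It follows that $H(X_i|V^n,X^{\setminus i},F_T)=H(X_i|V_i,X^{\setminus i},F_T)$. Therefore
\[
I(X^n;F_T|V^n)\le\sum_{i=1}^n\big[H(X_i|V_i)-H(X_i|V^n,X^{\setminus i},F_T)\big]=nI(X;U_T|V,Q).
\]
Substituting both bounds into \eqref{eq:split} proves $D_n(V,T)\le D(V,T)$.

\emph{Direct Part:} This part uses only \eqref{eq:CI}. Fix a test channel and $c$ satisfying \eqref{eq:region}. Put $r_j=I(Y_j;U_j|X,Q)$ and $b=c+r$. For every $V$,
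\begin{equation}\label{eq:h}
I(Y_T;U_T|V,Q)=I(Y_T;U_T|Q)-I(V;U_T|Q)=r(T)+D(V,T),
\end{equation}
where the second equality holds because the left side equals $r(T)$ when $V=X$.

Each encoder quantizes its observation and bins the result at rate $b_j\le R_j$. By Lemma~\ref{lem:code} in the Appendix and \eqref{eq:h}, the codes can be chosen so that
\[
\tfrac1nH(F_B|V^n)\to b(B)-\max_{T\subseteq B}\{c(T)-D(V,T)\}
\]
for all $B\subseteq[m]$ and $V\in\{X,Z_0,\dots,Z_L\}$. For $V=Z_0$ the maximum is zero, by the constraints with $\ell=0$. Since $Z_0$ is a function of each such $V$, subtraction gives
\[
\tfrac1nI(V^n;F_B|Z_0^n)\to\max_{T\subseteq B}\{c(T)-D(V,T)\}.
\]
For $V=X$ and $B=[m]$, the limit is $c([m])\ge\Delta_A$. For $V=Z_\ell$ and $B=B_\ell$, it is at most $\Delta_\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lossless}]
Suppose a tuple is achievable. By Fano's inequality the amplification is $H(X)$. Also, the aligned source $(X,Z_\ell)$ is masked with budget $\Delta_\ell+H(X|Z_\ell)$. Apply Theorem~\ref{thm:many} to these sources. It gives
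\[
H(X)\le c([m])\le I(X;U_{[m]}|Q),
\]
so both inequalities are equalities and $H(X|U_{[m]},Q)=0$. The constraint with $T=[m]$ then reads
\[
\Delta_\ell+H(X|Z_\ell)\ge I(X,Z_\ell;U_{[m]}|Q)=I(Z_\ell;U_{[m]}|Q)+H(X|Z_\ell).
\]
Finally, $c(T^c)\le I(X;U_{T^c}|Q)$ and \eqref{eq:h} give
\[
R(T)\ge r(T)+c([m])-c(T^c)\ge I(Y_{[m]};U_{[m]}|Q)-I(Y_{T^c};U_{T^c}|Q)=I(Y_T;U_T|U_{T^c},Q).
\]

For achievability, use the quantizers $W_j$ from the first step of the proof of Lemma~\ref{lem:code}. They are obtained by time-sharing among exact simulations of the test channel, so $W_{[m]}$ determines the target block. Per source letter, $H(W_T|W_{T^c})$ approaches $I(Y_T;U_T|U_{T^c},Q)$, and the information in $W_{[m]}$ about $Z_\ell$ approaches $I(Z_\ell;U_{[m]}|Q)$. Send repeated copies of the $W_j$ with a Slepian--Wolf code \cite{SW}. By data processing, this does not increase the leakage.
\end{proof}

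We shall use the Csisz\'ar sum identity \cite{CK} in the form
\begin{equation}\label{eq:sum}
I(X^n;G)-I(V^n;G)=\sum_{i=1}^n\big[I(X_i;G|X^{i-1},V_{i+1}^n)-I(V_i;G|X^{i-1},V_{i+1}^n)\big].
\end{equation}
It follows by telescoping $I(X^i,V_{i+1}^n;G)$. The identity compares $X$ with only one other source. The next lemma uses the argument behind Shearer's inequality to replace a nested family by one source.

\begin{lemma}\label{lem:nested}
Let $W_1,\dots,W_K$ be functions of $O$, each a function of the next. Let $\lambda$ be a probability vector on $[K]$, and let $G$ be a function of $Y_m^n$. There is a finite-valued $U$ with $U\mk Y_m\mk O$ such that
\[
I(X^n;G)-\sum_k\lambda_kI(W_k^n;G)\le n\Big[I(X;U)-\sum_k\lambda_kI(W_k;U)\Big].
\]
\end{lemma}

\begin{proof}
Let $\Theta_1,\dots,\Theta_n$ be i.i.d.\ with law $\lambda$, independent of $(O^n,J)$. Put $V_i=(\Theta_i,W_{\Theta_i,i})$, and let $W_0$ be constant. Given $\Theta^n$, the sequence $V^n$ is equivalent to $\{W_{k,i}:k\le\Theta_i\}$. Expand its entropy in the lexicographic order of $(k,i)$, and condition each term on all earlier pairs. This gives
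\begin{align*}
H(V^n|G,\Theta^n)&\ge\sum_{k,i}\Pr[\Theta_i\ge k]\,H(W_{k,i}|G,W_{k-1}^n,W_k^{i-1})\\
&=\sum_k\Pr[\Theta_1\ge k]\big[H(W_k^n|G)-H(W_{k-1}^n|G)\big]=\sum_k\lambda_kH(W_k^n|G).
\end{align*}
Also $H(V^n|\Theta^n)=\sum_k\lambda_kH(W_k^n)$. Hence $I(V^n;G)=I(V^n;G|\Theta^n)\le\sum_k\lambda_kI(W_k^n;G)$.

Now take $U=(G,J,X^{J-1},V_{J+1}^n)$, so that $U\mk Y_{m,J}\mk O_J$. By \eqref{eq:sum} and memorylessness,
\[
I(X^n;G)-I(V^n;G)=n[I(X_J;U)-I(V_J;U)].
\]
Since $\Theta_J$ is independent of $(O_J,U)$, we have $I(V_J;U)=\sum_k\lambda_kI(W_{k,J};U)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
The direct part was proved above. For the converse, fix a code, take $c$ from Lemma~\ref{lem:block}, and write $G=F_m$. We look for a test channel with $Q$ constant, $U_j=Y_j$ for $j<m$, and $U_m=U$.

For $S\subseteq[m-1]$, the message $F_S$ is a function of $Y_S^n$, which is a function of $X^n$. Therefore
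\begin{align}
D_n(Z_\ell,S)&\le H(Y_S|Z_\ell)=D(Z_\ell,S),\notag\\
D_n(Z_\ell,S\cup\{m\})&\le H(Y_S|Z_\ell)+\tfrac1n\big[I(X^n;G)-I(Z_\ell^n,Y_S^n;G)\big],\label{eq:withm}\\
D(Z_\ell,S\cup\{m\})&=H(Y_S|Z_\ell)+I(X;U)-I(Z_\ell,Y_S;U).\notag
\end{align}
The constraints with $m\notin T$ thus hold for every $U$, as do the rate constraints for $j<m$.

Index the remaining constraints by the pairs $\alpha=(\ell,S)$ and one extra symbol $*$. Define
\begin{align*}
W_{(\ell,S)}&=(Z_\ell,Y_S),&\gamma_{(\ell,S)}&=\Delta_\ell+H(Y_S|Z_\ell)-c(S)-c_m,\\
W_*&=O,&\gamma_*&=R_m-c_m.
\end{align*}
We need a single $U$ for which all the slacks
\[
\sigma_\alpha(U)=\gamma_\alpha+I(X;U)-I(W_\alpha;U)
\]
are nonnegative. Lemma~\ref{lem:block} and \eqref{eq:withm} show that
\begin{equation}\label{eq:blockslack}
\gamma_\alpha+\tfrac1n\big[I(X^n;G)-I(W_\alpha^n;G)\big]\ge0\quad\text{for every }\alpha,\text{ including }*.
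\end{equation}

Suppose no such $U$ exists. The set of vectors $\sigma(U)$ is compact and convex, by Lemma~\ref{lem:card} with $Q$ absorbed into $U$. Separating it from the nonnegative orthant gives a probability vector $\lambda$ with
\begin{equation}\label{eq:sep}
\sum_\alpha\lambda_\alpha\sigma_\alpha(U)<0\quad\text{for every }U.
\end{equation}

The $W_\alpha$ need not be nested, so we first modify $\lambda$ by the uncrossing method \cite{EG}. Order the pairs $(\ell,S)$ coordinatewise. They form a lattice. The variable $W_{\alpha\vee\beta}$ is equivalent to $(W_\alpha,W_\beta)$, and $W_{\alpha\wedge\beta}$ is a function of each of $W_\alpha$ and $W_\beta$. Hence $\alpha\mapsto H(W_\alpha|U)$ is submodular. Moreover,
\[
\sigma_{(\ell,S)}(U)=H(W_{(\ell,S)}|U)+\big[\Delta_\ell-H(Z_\ell)\big]-c(S)+I(X;U)-c_m,
\]
and all terms after the first are modular. Consequently
\begin{equation}\label{eq:submod}
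\sigma_{\alpha\wedge\beta}(U)+\sigma_{\alpha\vee\beta}(U)\le\sigma_\alpha(U)+\sigma_\beta(U)\quad\text{for every }U.
\end{equation}

Consider the probability vectors $\lambda'$ satisfying $\lambda'\cdot\sigma(U)\le\lambda\cdot\sigma(U)$ for every $U$. They form a nonempty compact set. Choose one that maximizes $\sum_{\ell,S}\lambda'_{(\ell,S)}(\ell+|S|)^2$. If two incomparable pairs had positive weight, we could move a small equal weight from them to their meet and join. By \eqref{eq:submod} we would stay in the set, and the objective would strictly increase. So the pairs in the support of $\lambda'$ form a chain. The corresponding $W_\alpha$, followed by $W_*$, are nested.

Lemma~\ref{lem:nested} and \eqref{eq:blockslack} now give a $U$ with $\lambda'\cdot\sigma(U)\ge0$. This contradicts \eqref{eq:sep}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Apply Theorem~\ref{thm:hidden} with $U_1=X$ and $U_2=U$. The constraints for $T=\{1\}$ follow from those for $T=\{1,2\}$. The others imply the stated inequalities with $t=c_2$. Conversely, given $U$ and $t$, take $c_2=\min\{t,\Delta_A\}$ and $c_1=\Delta_A-c_2$.
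\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
If $k=0$, every variable is aligned, with $S=\emptyset$. Thus Theorem~\ref{thm:many} covers $kL=0$, and Theorem~\ref{thm:hidden} covers $k=L=1$. Since constant masked sources may be added, it remains to give counterexamples for $(k,L)=(1,2)$ and $(2,1)$.

\emph{One encoder and two masked sources.} Let $Z_1,Z_2$ be independent fair bits, and let $\Theta$ be independent of them and uniform on $\{1,2\}$. Put $Y_1=(Z_1,Z_2)$ and $X=(\Theta,Z_\Theta)$. Every test channel has $D(Z_1,\{1\})+D(Z_2,\{1\})=0$. Hence $2\Delta_A\le\Delta_1+\Delta_2$ throughout $\RQB$.

Now take $n=2$ and $F=Z_{1,1}\oplus Z_{2,2}$. This bit is independent of each of the two masked sequences. It is determined by $X^2$ when $(\Theta_1,\Theta_2)=(1,2)$. The code therefore achieves $\Delta_A=1/8$ with $\Delta_1=\Delta_2=0$.

\emph{Two encoders and one masked source $Z$.} Let
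\[
\psi(a)=1-h_2\Big(\frac{1+a}2\Big)=\frac1{\ln2}\sum_{\nu\ge1}\frac{a^{2\nu}}{2\nu(2\nu-1)},\qquad g(a)=\psi(a/4)-\lambda\psi(a/2),
\]
where $h_2$ is the binary entropy function. At $\lambda=1/4$, the series shows that $g<0$ on $[\frac12,1]$. Fix $\lambda\in(0,1/4)$ close enough to $1/4$ that this remains true. Then $g$ is positive for small $a>0$. Its maximum $\phi$ on $[0,1]$ is therefore positive, and is attained at some $a\in(0,\frac12)$. Fix this $a$.

Each source letter is a \emph{data letter} or a \emph{key letter}, with equal probabilities. Its type is included in each of $X,Y_1,Y_2,Z$.

In a data letter, $Z=(\zeta_1,\zeta_2)$ has independent entries. Each equals $0$ with probability $1-\lambda$, and each of $\pm\frac12$ with probability $\lambda/2$. The observations are signs with
\[
p(y_1,y_2|\zeta_1,\zeta_2)=\tfrac14\big[(1+\zeta_1y_1)(1+\zeta_2y_2)+y_1y_2/16\big].
\]
The target is a fair sign with $p(y_1,y_2|x)=\prod_j\frac12(1+xy_j/4)$. Both specifications give $p(y_1,y_2)=\frac14(1+y_1y_2/16)$, so we can join them with $X\mk(Y_1,Y_2)\mk Z$.

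In a key letter, $Y_j=(P_j,K_j^+,K_j^-,C_j)$. All eight entries are independent, $C_j$ is Bernoulli$(a)$, and the others are fair signs. For a pair of signs $\xi$, let
\[
\Gamma(\xi)=\big(P_j\xi_j,\ K_j^{P_j\xi_j}\big)_{j=1,2}.
\]
Set $X=\Gamma(\xi)$ and $Z=\Gamma(\xi')$. Here $\xi$ and $\xi'$ are pairs of fair signs, independent of each other and of the observations, with
\[
\mathbb E[\xi_1\xi_2]=0,\qquad \mathbb E[\xi_1'\xi_2']=-\frac{a^2}{16(1-a)^2}.
\]
Condition \eqref{eq:CI} holds for both types.

We first bound $\RQB$. The quantity $D(Z,[2])$ is an average of its values given $Q$ and the type. By \eqref{eq:CI}, each such value has the form
\begin{equation}\label{eq:gap}
\sum_{j=1}^2\big[I(X;U_j)-I(Z;U_j)\big]-I(U_1;U_2|Z).
\end{equation}
In a key letter, $(Y_j,X)$ and $(Y_j,Z)$ have the same law for each $j$, so \eqref{eq:gap} is at most $0$. In a data letter, the $j$th bracket equals $\mathbb E[g(\mathbb E[Y_j|U_j])]\le\phi$. If both brackets equal $\phi$, then each $U_j$ depends on $Y_j$. In that case
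\[
p(u_1,u_2|z)-p(u_1|z)p(u_2|z)=\tfrac1{64}\prod_{j=1}^2\big[p(u_j|Y_j=1)-p(u_j|Y_j=-1)\big]
\]
is not identically zero, so $I(U_1;U_2|Z)>0$. Thus \eqref{eq:gap} is always strictly below $2\phi$ in a data letter. It follows that $\Delta_A-\Delta_1<\phi$ at every point of $\RQB$.

We now construct codes that attain $\phi$, using the point-and-permute device from garbled circuits \cite{BMR}. Pair the data letters with the key letters in order of appearance, and discard unpaired letters. The expected number of pairs is $n/2-O(\sqrt n)$. For each pair, with $Y_j$ denoting its data sign, Encoder $j$ sends the two signs
\[
G_j^{\tau}=K_j^{\tau}\cdot\begin{cases}Y_j,&C_j=1,\\ \tau P_j,&C_j=0,\end{cases}\qquad \tau=\pm1.
\]
An observer of $\Gamma(\xi)$ can decrypt the entry $\tau=P_j\xi_j$. It obtains a sign $V_j$ equal to $Y_j$ if $C_j=1$, and to $\xi_j$ otherwise. The other entry is an independent fair sign. Also, $\Gamma(\xi)$ is independent of the tuple formed by $\xi$, $C_1$, $C_2$ and the data letter. The same statements hold for $\xi'$, with decrypted signs $V_j'$. Each pair therefore contributes
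\[
H(V_1',V_2'|Z)-H(V_1,V_2|X)
\]
to $H(F|Z^n)-H(F|X^n)$, where $X$ and $Z$ refer to its data letter.

The signs $V_1,V_2$ are independent given $X$. The signs $V_1',V_2'$ are independent given $Z$, because their conditional covariance is $a^2/16+(1-a)^2\mathbb E[\xi_1'\xi_2']=0$. Each of $V_j$ and $V_j'$ is the output of a binary symmetric channel with input $Y_j$ and correlation $a$. So the contribution is $2g(a)=2\phi$, and
\[
\tfrac1n\big[I(X^n;F)-I(Z^n;F)\big]\to\phi .
\]
The rates are bounded. A convergent subsequence gives a point of $\RAM$ with $\Delta_A-\Delta_1=\phi$, and this point lies outside $\RQB$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
\emph{Converse Part:} Given a code with rates at most $R_j$, take $Q=(J,X^{J-1},Z_{J+1}^n)$ and $U_j=F_j$. At each time other than $J$, the variable $Q$ reveals either $X$ or $Z$, and either makes the observations independent. So this is a test channel for $O_J$.

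Put $c_j=\frac1nI(X^n;F_j|F_{[j-1]})$ and $c_j'=\frac1nI(Z^n;F_j|F_{[j-1]})$. Applying \eqref{eq:cj} to both $X$ and $Z$, and then \eqref{eq:sum}, we get
\[
c_j-c_j'=\tfrac1n\big[I(X^n;F_j)-I(Z^n;F_j)\big]=I(X;U_j|Q)-I(Z;U_j|Q)=r_j'-r_j .
\]
We can thus define $b_j=c_j+r_j=c_j'+r_j'$. Then $b_j\ge\max\{r_j,r_j'\}$, and the pair in the theorem is exactly $\frac1n(I(X^n;F),I(Z^n;F))$.

By memorylessness,
\[
nr_j\le\sum_iI(O_i;F_j,O_{i+1}^n|X^i)=\sum_iI(O_i;F_j|X^n,O_{i+1}^n)=H(F_j|X^n).
\]
Together with \eqref{eq:cj}, this gives $b_j\le R_j$. By Lemma~\ref{lem:block},
\[
nc(T)\le I(X^n;F_T)=\sum_iI(X_i;F_T,X^{i-1})\le nI(X;U_T|Q).
\]
Adding $nr(T)$ and using \eqref{eq:h} gives $b(T)\le I(Y_T;U_T|Q)$.

If $Y_j$ is a function of $X$, then $r_j=0$ and $nb_j=H(F_j|F_{[j-1]})$. If it is a function of $Z$, then $r_j'=0$ and the same equality holds. Under the additional hypothesis, therefore, $nb([m])=H(F)=I(X^n,Z^n;F)$. Lemma~\ref{lem:card} lets us pass to limits of codes.

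\emph{Direct Part:} Apply Lemma~\ref{lem:code} with rates $b$ and $B=[m]$. For constant $V$, its minimum is attained at $T=\emptyset$. For $V=X$ and $V=Z$, it is attained at $T=[m]$, since $b_j\ge\max\{r_j,r_j'\}$. Thus $\frac1nH(F)$, $\frac1nH(F|X^n)$ and $\frac1nH(F|Z^n)$ tend to $b([m])$, $r([m])$ and $r'([m])$, respectively. Under the additional hypothesis, $H(F|X^n,Z^n)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\emph{Converse Part:} Lemma~\ref{lem:block} remains valid, because the messages are finite. It gives $c_0\le R_0$ and $c_j+r_j\le R_j$, where $r_j=\frac1nI(Y_j^n;F_j|X^n)$. We use the following inequality of Oohama \cite{Oohama} and Prabhakaran, Tse and Ramchandran \cite{PTR}. For any finite-valued encodings $F_j=f_j(Y_j^n)$ of this source and any $T\subseteq[m]$,
\[
2^{\frac2nI(X^n;F_T)}\le1+\sum_{j\in T}s_j(1-2^{-2r_j}).
\]
Apply it to $T\cup S$, with the encoders in $S$ replaced by increasingly fine quantizers. In the limit,
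\[
2^{\frac2nI(X^n;F_T,Y_S^n)}\le1+s(S)+\sum_{j\in T\setminus S}s_j(1-2^{-2r_j}).
\]
We also have $I(X;Y_S)=\frac12\log(1+s(S))$ and $I(Y_S^n;F_T|X^n)=nr(T\cap S)$. Hence \eqref{eq:split} yields
\begin{equation}\label{eq:gaussD}
D_n(Y_S,T)\le\frac12\log\left(1+\frac{\sum_{j\in T\setminus S}s_j(1-2^{-2r_j})}{1+s(S)}\right)-r(T\cap S).
\end{equation}
The stated inequalities now follow from Lemma~\ref{lem:block}. They define a closed region, since the rates bound $c$ and $r$.

\emph{Direct Part:} Let $U_j$ be $Y_j$ plus independent Gaussian noise of variance $[s_j(2^{2r_j}-1)]^{-1}$, or a constant if $r_j=0$. Then $I(Y_j;U_j|X)=r_j$, and $U_j$ observes $X$ at signal-to-noise ratio $s_j(1-2^{-2r_j})$. So $D(Y_S,T)$ equals the right side of \eqref{eq:gaussD} for $T\subseteq[m]$.

Put $c_0=R_0$, and let $U_0$ be $X$ plus independent Gaussian noise of variance $\eta$. As $\eta\to0$, we have $D(Y_S,T)\to\infty$ whenever $0\in T$. Thus \eqref{eq:region} holds for some $\eta>0$. Under increasingly fine finite quantization of the $U_j$, all the mutual informations involved converge. The conclusion of Lemma~\ref{lem:code} therefore holds for these channels too, and the direct part of Theorem~\ref{thm:many} applies.
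\end{proof}

\section{Concluding Remarks}\label{sec:conc}

Under conditional independence, quantization and binning achieve the full tradeoff for aligned masked sources. They also achieve it for nested sources masked from the decoder, when at most one encoder is noisy. As in \cite{Courtade}, these results concern normalized block mutual information. They do not assert exact independence from a masked source, or a symbolwise distortion guarantee for the target.

Theorem~\ref{thm:sharp} shows that \eqref{eq:region} can fail for two unrestricted masked sources, or for one such source with two noisy encoders. It does not determine the region in those cases. We have also not solved the entropy characterization problem for three arbitrary sources with one coordinate for each source.

\appendix

The first lemma combines channel simulation with a collision estimate familiar from distributed hashing; see \cite{YAG} for related results on random binning.

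\begin{lemma}\label{lem:code}
Let the source alphabets be finite or real. Fix a test channel, a vector $b\in\mathbb R_+^m$, and a finite family of functions $V$ of $O$. There is a sequence of codes with $\frac1n\log|\mathcal F_j|\to b_j$ such that, for every $B\subseteq[m]$ and every $V$ in the family,
\[
\tfrac1nH(F_B|V^n)\to\min_{T\subseteq B}\big\{b(B\setminus T)+I(Y_T;U_T|V,Q)\big\}.
\]
\end{lemma}

\begin{proof}
\emph{Quantization.} We first find finite-valued $W_j=w_j(Y_j^k)$ such that $\frac1kH(W_T|V^k)$ is arbitrarily close to $I(Y_T;U_T|V,Q)$ for all $T$ and $V$. By concatenation, the closure of the set of these normalized entropy vectors is convex. We may therefore assume that $Q$ is constant.

The strong functional representation lemma \cite[Theorem~1]{LE} states the following. For a pair $(A,A')$ on Polish spaces with $I(A;A')<\infty$, one can represent $A'$ as a function of $A$ and a variable $\Omega$ independent of $A$, with
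\[
I(A;\Omega|A')\le\log(I(A;A')+1)+4.
\]
Apply it to $k$ i.i.d.\ copies $(Y_j^k,U_j^k)$ for each $j$. Take the resulting $\Omega_j$ independent of one another and of $O^k$. Then $(O^k,U_{[m]}^k)$ is exactly i.i.d.\ according to the test channel, and
\[
H(U_T^k|V^k,\Omega_{[m]})=I(Y_T^k;U_T^k,\Omega_T|V^k)=kI(Y_T;U_T|V)+I(Y_T^k;\Omega_T|U_T^k,V^k).
\]
Given $(Y_j^k,U_j^k)$, the variable $\Omega_j$ is independent of the source and of the other encoders' variables. By the chain rule, the last term is thus at most $\sum_{j\in T}I(Y_j^k;\Omega_j|U_j^k)=O(\log k)$. Each value of $\Omega_{[m]}$ defines deterministic quantizers, and the left side is the average of their entropies. Convexity and $k\to\infty$ prove the claim.

\emph{Binning.} Fix such quantizers and use them on $N$ blocks. Put $n=kN$, and call the outputs $\mathbf W_j$. Encoder $j$ assigns each value of $\mathbf W_j$ independently and uniformly to one of $\lceil2^{nb_j}\rceil$ bins, and sends the bin index. Fix $B$ and $V$, and put
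\[
\mu=\min_{T\subseteq B}\{b(B\setminus T)+\tfrac1kH(W_T|V^k)\}.
\]
Every choice of bins satisfies $H(F_B|V^n)\le n\mu+m$.

Let $\pi(\mathbf w,v^n)$ be the conditional probability, given $V^n=v^n$, that $\mathbf W_B$ has the same bin indices as $\mathbf w$. Group the competing sequences by the set $T$ of encoders at which they agree with $\mathbf w$. Averaging over the bins gives
\[
\mathbb E\,\pi(\mathbf w,v^n)\le\sum_{T\subseteq B}p(\mathbf w_T|v^n)\,2^{-nb(B\setminus T)}.
\]
For any $\epsilon>0$, the law of large numbers shows that the right side is at most $2^{m-n(\mu-\epsilon)}$, outside a set of pairs $(\mathbf w,v^n)$ of vanishing probability. The entropy $H(F_B|V^n)$ is the source average of $-\log\pi\ge0$. By Jensen's inequality, its mean over the bins is at least $n\mu-o(n)$.

The finitely many deficits $n\mu+m-H(F_B|V^n)$ are nonnegative and have mean $o(n)$. Some choice of bins therefore makes their sum $o(n)$. A diagonal sequence over the quantizers completes the proof.
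\end{proof}

The second lemma is a standard support argument; compare \cite{CK,CW}.

\begin{lemma}\label{lem:card}
For a finite source, fix $d$ pairs $(V,T)$. The set of vectors $(I(V;U_T|Q))\in\mathbb R^d$ arising from test channels is compact and convex. Each is attained with $|\mathcal U_j|\le|\mathcal Y_j|$ and $|\mathcal Q|\le d+1$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the compact set of vectors obtained with $Q$ constant and $|\mathcal U_j|\le|\mathcal Y_j|$. Take any test channel with constant $Q$, and any linear functional on $\mathbb R^d$. Hold fixed the posteriors $p(y_j|u_j)$ of one encoder and the channels of the others. The functional is then affine in the weights $p(u_j)\ge0$. These are subject only to the $|\mathcal Y_j|$ equations $\sum_{u_j}p(u_j)p(y_j|u_j)=p(y_j)$. So the functional has a maximizer with at most $|\mathcal Y_j|$ nonzero weights.

Treating the encoders in turn, we reach a point of $\mathcal K$ without decreasing the functional. Since the functional was arbitrary, the original vector lies in the convex hull of $\mathcal K$. The full set therefore equals this compact convex hull, and Carath\'eodory's theorem bounds $|\mathcal Q|$.
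\end{proof}

\end{document}
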